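# The Price of Linearizing Link Level Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Link level implicit graph neural networks (LIGNN) replace a quadratic layer on node pairs by a linear layer of the same discriminative power, and use its fixed point to imitate Datalog programs. We ask which programs survive this replacement and what the others cost. The quadratic layer computes every chain program at constant width. A single linear model computes such a program on all graphs exactly when its language is the support of a weighted automaton, even if any continuous readout is allowed. For the same-generation program the quadratic layer needs width at most 5, whereas LIGNN needs width $2^{N^{2-o(1)}}$ on $N$-node graphs. The exponent 2 is optimal among all chain programs. The $o(1)$ cannot be removed, because width $2^{o(N^2)}$ suffices for every linearly recursive chain program. The lower bound uses Ruzsa–Szemerédi graphs, and the last upper bound uses the regularity lemma.

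## 1. Introduction

Many links in a graph follow from recursive rules. Two nodes may be connected, joined by a walk of even length, or placed in the same generation of a hierarchy. Equilibrium models are natural predictors for such links, since both the rules and the models are defined by fixed points.

LIGNN (Anonymous) is obtained in two steps. One first writes a quadratic layer that combines the representations of $(s,e)$ and $(e,t)$. One then replaces the second representation by the edge feature. The layer becomes linear, and each source $s$ can be processed separately. Theorem 3.2 of that paper justifies the second step: two node pairs that some quadratic model separates are also separated by some linear model.

However, that guarantee lets the weights depend on the two inputs being compared. To simulate a program, one set of weights must classify all inputs correctly. This raises the question: **which programs survive linearization, and how much width do the others need?** Our contributions are the following.

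- We characterize the chain programs that one linear model computes on all graphs (Theorem 3.3).
- We prove that a three-rule program, computed by a quadratic model of width 5, requires LIGNN to have width $2^{N^{2-o(1)}}$ on $N$-node graphs. The weights may be arbitrary reals depending on $N$ (Theorem 4.1).
- We prove that every chain program has width $2^{O(N^2)}$, and that every linearly recursive one, including the hard example, has width $2^{o(N^2)}$ (Theorem 4.3).

**Paper outline** Section 2 defines the queries and models. Section 3 treats graphs of all sizes, and Section 4 treats graphs of bounded size. Section 5 gives consequences, and Section 6 reviews related works. The appendices contain the proofs.

## 2. Preliminaries

### 2.1. Problem statement

Fix a finite set $\Sigma$ of edge types. A graph is $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V$ finite and $\mathcal E\subseteq\mathcal V\times\Sigma\times\mathcal V$. The vector $\boldsymbol x_{s,t}\in\{0,1\}^\Sigma$ lists the types of the edges from $s$ to $t$, and $\deg(s)$ counts the out-neighbors of $s$. Logarithms have base 2.

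For $L\subseteq\Sigma^+$, the *path query* $Q_L$ holds at $(s,t)$ if some walk from $s$ to $t$ spells a word of $L$. Chain Datalog programs define exactly the queries $Q_L$ with $L$ context-free (see Yannakakis, 1990). A program is *linearly recursive* if each rule body contains at most one derived predicate, that is, if its grammar is linear.

Our main example is the linearly recursive *same-generation* program over $\Sigma=\{0,1,\#\}$:

$$
\begin{aligned}
\#(x,y)&\Rightarrow \mathrm{SG}(x,y),\\
a(x,x'),\ \mathrm{SG}(x',y'),\ a(y',y)&\Rightarrow \mathrm{SG}(x,y)\qquad(a=0,1).
\end{aligned}
$$

Its language is $\mathrm{SG}=\{w\#w^R: w\in\{0,1\}^*\}$, where $w^R$ is the reversal of $w$.

### 2.2. The two models

Both models assign a vector $\boldsymbol z_{s,t}\in\mathbb R^m$ to each pair, and $m$ is the *width*. They predict a link when $g(\boldsymbol z_{s,t})>0$. Unless stated otherwise the readout is affine, as in LIGNN: $g(\boldsymbol z)=\boldsymbol f^T\boldsymbol z+f_0$.

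The *quadratic model* is Eq. 7 of Anonymous with a degree-normalized input term:

$$
\boldsymbol z_{s,t}=\boldsymbol W_1\sum_{e\in\mathcal V}(\boldsymbol W_3\boldsymbol z_{s,e})\odot(\boldsymbol W_4\boldsymbol z_{e,t})+\boldsymbol W_2\boldsymbol z_{s,t}+\frac{\boldsymbol W\boldsymbol x_{s,t}}{\max(1,\deg(s))}.\tag{1}
$$

Its value is the limit of the iteration started at zero.

The *linear model* is LIGNN as implemented in Appendix G of that paper, with one matrix per edge type, written in the vector form of its Appendix C:

$$
\boldsymbol z_{s,t}=\boldsymbol W\boldsymbol x_{s,t}+\sum_{e:\,\boldsymbol x_{e,t}\ne\boldsymbol 0}\boldsymbol C_{e,t}\boldsymbol z_{s,e},\qquad
\boldsymbol C_{e,t}=\frac{\gamma}{\deg(e)}\cdot\frac{\boldsymbol\Theta(\boldsymbol x_{e,t})}{\|\boldsymbol\Theta(\boldsymbol x_{e,t})\|_F+\epsilon}.\tag{2}
$$

Here $\boldsymbol\Theta(\boldsymbol x)=\sum_a\boldsymbol x[a]\boldsymbol\Theta_a$, $\gamma\in(0,1]$ and $\epsilon>0$. Since $\sum_t\|\boldsymbol C_{e,t}\|_2<1$ for each $e$, the update contracts the norm $\sum_t\|\boldsymbol z_{s,t}\|_2$ and has a unique fixed point.

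For a word $w=a_1\cdots a_\ell$, put $\boldsymbol h(w)=\boldsymbol\Theta_{a_\ell}\cdots\boldsymbol\Theta_{a_2}\boldsymbol W[:,a_1]$. Unrolling Eq. 2 gives

$$
\boldsymbol z_{s,t}=\sum_{\ell\ge1}\ \sum_{\pi}\omega(\pi)\,\boldsymbol h(w_\pi),\qquad\omega(\pi)>0,\tag{3}
$$

where $\pi$ ranges over the walks of length $\ell$ from $s$ to $t$, and $w_\pi$ is the word spelled by $\pi$.

## 3. Programs that survive linearization

### 3.1. The quadratic layer

The classical reading of a grammar as a system of equations (Chomsky & Schützenberger, 1963) gives our baseline.

**Proposition 3.1.** *Every chain program is computed on all graphs by a quadratic model. For same generation, width 5 suffices.*

### 3.2. The linear layer

**Definition 3.2.** A *weighted automaton* consists of real square matrices $\boldsymbol M_a$ and vectors $\boldsymbol\mu,\boldsymbol\nu$. It gives the word $a_1\cdots a_\ell$ the value $\boldsymbol\mu^T\boldsymbol M_{a_1}\cdots\boldsymbol M_{a_\ell}\boldsymbol\nu$. A language $L\subseteq\Sigma^+$ is a *support* if it consists of the nonempty words with nonzero value in some weighted automaton.

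**Theorem 3.3.** *For $L\subseteq\Sigma^+$, the following are equivalent.*

1. *Some linear model computes $Q_L$ on all graphs.*
2. *Some linear model with a continuous readout computes $Q_L$ on all graphs.*
3. *$L$ is a support.*

Regular languages are supports. So is the set of words with unequal numbers of $a$'s and $b$'s. Same generation is not: the values of the words $u\#v^R$ would form an infinite diagonal matrix with nonzero diagonal, while a weighted automaton yields finite rank. Hence no MLP readout with continuous activations repairs the loss.

The set of words with more $a$'s than $b$'s is not a support either, since the words $a^ib^j$ give a triangular matrix of infinite rank. Yet a model of width 2 decides this query on every directed path, by making the first coordinate of $\boldsymbol h(w)$ the difference of the two counts. Correctness on paths of every length therefore does not show that a program has been learned.

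Going beyond path queries gains nothing for the prediction of missing links.

**Proposition 3.4.** *Let $Q$ be a query that is preserved under homomorphisms, as every Datalog query is, and that is not always true. If a linear model computes $Q$ on all graphs, then there is a support $L$ such that $Q$ and $Q_L$ agree on all pairs with $\boldsymbol x_{s,t}=\boldsymbol 0$.*

See Appendix A for the proofs.

## 4. The price of linearization

We now bound the graph size and let the model depend on that bound. Let $m_L(N)$ be the least width of a linear model that computes $Q_L$ on all graphs with at most $N$ nodes.

### 4.1. Lower bound

**Theorem 4.1.** *For all sufficiently large $N$,*

$$
\log m_{\mathrm{SG}}(N)\ \ge\ \frac{N^2}{2^{19\sqrt{\log N}}}.
$$

Suppose the two halves of a graph are joined by a single edge. The score of a linear model is then an inner product of two vectors in $\mathbb R^{m+1}$, one depending on each half. Representing the inner product modulo 2 of two $n$-bit strings in this way requires dimension $2^{n/2}$ (Forster, 2002). The difficulty is to make the query depend in this manner on almost $N^2$ bits. The following lemma does so.

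**Lemma 4.2.** *For every sufficiently large $k$ there are $n\ge2^{2k^2-3k}$ and nondeterministic automata $\mathcal A_\alpha,\mathcal B_\beta$ over $\{0,1\}$, indexed by $\alpha,\beta\in\{0,1\}^n$, with these properties.*

- *Each automaton has one initial state and one final state, which are distinct. The two together have at most $2^{k^2+6k}$ states.*
- *Each ordered pair of states carries at most one transition. Only the letters on the transitions depend on $\alpha$ and $\beta$.*
- *$\mathcal A_\alpha$ and $\mathcal B_\beta$ accept a common word if and only if $\sum_i\alpha_i\beta_i$ is odd.*

There are far more bits than states, so the bits must be stored on transitions. An automaton that takes a transition cannot remember where it came from, and so cannot tell which bit it has read. We arrange the transitions into induced matchings and let the other automaton hold the name of the intended matching. A short joint test then certifies that the right transition was taken. Appendix B gives the construction.

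### 4.2. Upper bounds

**Theorem 4.3.** *For every chain program, $m_L(N)\le2^{O(N^2)}$. For every linearly recursive chain program, $m_L(N)\le2^{o(N^2)}$.*

The first bound stores one witness word for each graph. The second rests on the following sparsity property.

**Lemma 4.4.** *Fix a linearly recursive chain program. If it holds at $(s,t)$ in an $N$-node graph, then it holds at $(s,t)$ in a subgraph with $o(N^2)$ edges. The bound depends only on the program and $N$.*

Appendix C proves both statements. Together with Theorem 4.1 they give

$$
\frac{N^2}{2^{O(\sqrt{\log N})}}\ \le\ \log m_{\mathrm{SG}}(N)\ \le\ o(N^2).
$$

Thus the quadratic model answers all same-generation queries with $5N^2$ stored numbers, while the linear model needs $2^{N^{2-o(1)}}$ for a single source.

## 5. Analysis

### 5.1. Robustness of the lower bound

The hard instances share one underlying directed graph, and only their edge types vary. The proof applies unchanged if each $\boldsymbol C_{e,t}$ is an arbitrary function of $e$, $t$ and the type of that edge, provided the fixed point is unique. It also allows fixed terms $\boldsymbol C_{t,t}\boldsymbol z_{s,t}$. This covers other degree normalizations, learned node embeddings, and the identity channel in Section 4.1 of Anonymous.

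With a polynomial readout of degree $\delta$, the rank in Appendix B is at most $\binom{m+\delta}{\delta}\le(m+1)^\delta$. The width is therefore still $2^{N^{2-o(1)}}$ when $\delta=N^{o(1)}$.

The bound also holds for Dyck reachability with two kinds of brackets. Write the letters of $\mathcal A_\alpha$ as opening brackets, those of $\mathcal B_\beta$ as closing brackets, and $\#$ as a two-edge path spelling a matched pair.

### 5.2. Cycles and density are necessary

On acyclic graphs, Lemma C.1 applied to the words of $L$ shorter than $N$ gives width $2^{O(N)}$ for every path query. On graphs with $O(N)$ edges, one witness per graph gives width $2^{O(N\log N)}$ for same generation. Theorem 4.1 is therefore out of reach of constructions that are acyclic or sparse.

### 5.3. Relation with communication complexity

**Corollary 5.1.** *Two players hold $N$-state nondeterministic automata over $\{0,1\}$, each with one initial and one final state. The nondeterministic communication complexity of deciding that they accept a common word is at least $N^2/2^{O(\sqrt{\log N})}$ and at most $o(N^2)$.*

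*Proof.* Suppose $T$ rectangles cover the positive instances. The sum of their indicator matrices, minus $1/2$ in each entry, has rank at most $T+1$ and is positive exactly on those instances. Lemma 4.2 and Theorem B.1 give $T+1\ge2^{n/2}$. For the upper bound, the players guess one of the $2^{o(N^2)}$ words $w\#w^R$ chosen in Appendix C for graphs with $2N$ nodes. Each player checks that $w$ is accepted. ∎

## 6. Related Works

**Link level and linear models** The closest result is Theorem 3.2 of Anonymous. It concerns the separation of individual inputs and is consistent with our bounds. Barceló et al. (2025) characterize finite-depth GNNs without activations by sums over walks, and Eq. 3 is the same expansion at a fixed point. Loukas (2020) obtains polynomial depth–width tradeoffs for general GNNs from lower bounds in distributed computing. We know of no earlier bound on the width that LIGNN needs to compute a Datalog query.

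**GNNs and Datalog** Tena Cucala et al. (2023) relate monotonic max-sum GNNs to Datalog. Wałęga & Cuenca Grau (2026) characterize the finite-depth GNN classifiers that are preserved under homomorphisms. Those results concern finitely many nonlinear layers. Section 3 concerns unbounded linear recursion with weights of either sign. Supports are a classical language family (Berstel & Reutenauer, 2011).

**Context-free reachability** Bounds on witness length belong to the theory of the rational index (Boasson et al., 1981). Chistikov et al. (2022) give certificates of size $O(N^2)$ for context-free reachability. Lemma 4.4 bounds a different quantity, the number of distinct edges that a witness needs. Dividing a computation among automata that read a common transcript goes back to Kozen (1977).

**Induced matchings** Our transition graph is the construction of Ruzsa & Szemerédi (1978), based on the spheres of Behrend (1946). Lemma C.2 adapts their regularity argument from induced to triangular matchings. Such graphs have been used for communication lower bounds (Goel et al., 2012), and their sparsity has been used to bound distance preservers (Bodwin, 2017). The new step in Lemma 4.2 is to use them as a memory that two automata can read in full.

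## 7. Discussion and Conclusion

**Limitations.** Both models use exact real arithmetic, and the bounds are asymptotic. Theorem 4.1 assumes that messages follow the edge directions, as in Eq. 2. It does not cover preprocessing that adds inverse edges, or arbitrary nonlinear readouts chosen separately for each $N$. Section 3 treats the model without the identity channel. We do not determine the $o(1)$ term, or whether width $2^{o(N^2)}$ suffices for all chain programs.

**Conclusion.** Linearizing the link level layer preserves discriminative power, but among chain programs it preserves exactly the supports. On $N$-node graphs, the worst-case width of a chain program is $2^{N^{2-o(1)}}$, and same generation already attains this exponent.

## References

Anonymous. Link level implicit graph neural networks. Manuscript submitted to ICML.

Barceló, P., Geerts, F., Lanzinger, M., Pakhomenko, K., and Van den Bussche, J. A logical view of GNN-style computation and the role of activation functions. arXiv:2512.19332, 2025.

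Behrend, F. A. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32, 1946.

Berstel, J. and Reutenauer, C. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

Boasson, L., Courcelle, B., and Nivat, M. The rational index: a complexity measure for languages. *SIAM J. Comput.*, 10, 1981.

Bodwin, G. Linear size distance preservers. In *SODA*, 2017.

Chistikov, D., Majumdar, R., and Schepper, P. Subcubic certificates for CFL reachability. In *POPL*, 2022.

Chomsky, N. and Schützenberger, M. P. The algebraic theory of context-free languages. In *Computer Programming and Formal Systems*, 1963.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65, 2002.

Goel, A., Kapralov, M., and Khanna, S. On the communication and streaming complexity of maximum bipartite matching. In *SODA*, 2012.

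Kozen, D. Lower bounds for natural proof systems. In *FOCS*, 1977.

Loukas, A. What graph neural networks cannot learn: depth vs width. In *ICLR*, 2020.

Ruzsa, I. Z. and Szemerédi, E. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 18, 1978.

Szemerédi, E. Regular partitions of graphs. In *Problèmes combinatoires et théorie des graphes*, 1978.

Tena Cucala, D., Cuenca Grau, B., Motik, B., and Kostylev, E. V. On the correspondence between monotonic max-sum GNNs and Datalog. In *KR*, 2023.

Wałęga, P. A. and Cuenca Grau, B. Structural preservation and the logical expressiveness of graph neural networks. arXiv:2606.17882, 2026.

Yannakakis, M. Graph-theoretic methods in database theory. In *PODS*, 1990.

## A. Proofs for Section 3

### A.1. Proof of Prop. 3.1

Take a grammar in Chomsky normal form with $r\ge1$ rules, and set $\lambda=1/(4r)$. Use one hidden coordinate per nonterminal and one message coordinate per binary rule. For the rule $X\to YY'$, let $\boldsymbol W_3$ select $Y$, let $\boldsymbol W_4$ select $Y'$, and let $\boldsymbol W_1$ add $\lambda$ times the result to $X$. Set $\boldsymbol W[X,a]=\lambda$ for each rule $X\to a$. All other weights are zero.

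For the matrices $\boldsymbol Z_X[s,t]=\boldsymbol z_{s,t}[X]$, Eq. 1 becomes

$$
\boldsymbol Z_X=\lambda\sum_{X\to YY'}\boldsymbol Z_Y\boldsymbol Z_{Y'}+\lambda\sum_{X\to a}\boldsymbol S_a,\qquad \boldsymbol S_a[s,t]=\frac{\boldsymbol x_{s,t}[a]}{\max(1,\deg(s))}.
$$

Use the largest absolute row sum among the $\boldsymbol Z_X$ as a norm. The update maps the unit ball into itself and has Lipschitz constant at most $2r\lambda=1/2$ there, so the iteration converges.

The iterates are nonnegative and nondecreasing. By induction, $\boldsymbol Z_X[s,t]$ is positive after $l$ rounds exactly when $X(s,t)$ has a derivation of height at most $l$. Reading the coordinate of the start symbol therefore computes the query.

Same generation has a grammar with five nonterminals: $S\to\#\mid T_0E_0\mid T_1E_1$, with $T_a\to E_aS$ and $E_a\to a$ for $a=0,1$. ∎

### A.2. Proof of Theorem 3.3

($1\Rightarrow2$) Affine maps are continuous.

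($3\Rightarrow1$) Put $\boldsymbol\Theta_a=(\boldsymbol M_a\otimes\boldsymbol M_a)^T$, $\boldsymbol W[:,a]=\boldsymbol\Theta_a(\boldsymbol\mu\otimes\boldsymbol\mu)$, $\boldsymbol f=\boldsymbol\nu\otimes\boldsymbol\nu$ and $f_0=0$. Then $\boldsymbol f^T\boldsymbol h(w)$ is the square of the value of $w$. By Eq. 3, the score is positive exactly when some walk spells a word of $L$.

($2\Rightarrow3$) For $|w|\ge2$, let $\bar{\boldsymbol h}(w)$ be the representation of the endpoints of the path graph spelling $w$. It is a positive multiple of $\boldsymbol h(w)$.

Given words $w_i$ of length at least 2 and positive rationals $k_i/n_i$, form a *bundle* as follows. Join $s$ to $t$ by internally disjoint paths, $k_i$ of which spell $w_i$. On each of those $k_i$ paths, give the node before $t$ another $n_i-1$ edges to fresh leaves. The walks from $s$ to $t$ spell exactly the words $w_i$, and

$$
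\boldsymbol z_{s,t}=\sum_i(k_i/n_i)\,\bar{\boldsymbol h}(w_i).
$$

The empty bundle consists of two isolated nodes and gives $\boldsymbol 0$.

Let $U$ be the span of $\{\bar{\boldsymbol h}(w):|w|\ge2,\ w\notin L\}$. Choose a basis $\bar{\boldsymbol h}(w_1),\dots,\bar{\boldsymbol h}(w_j)$ from this set. Suppose some $w\in L$ with $|w|\ge2$ satisfies $\bar{\boldsymbol h}(w)=\sum_i\lambda_i\bar{\boldsymbol h}(w_i)$. Take an integer $K$ larger than every $|\lambda_i|$, and put

$$
\boldsymbol y=\bar{\boldsymbol h}(w)+K\sum_i\bar{\boldsymbol h}(w_i)=\sum_i(K+\lambda_i)\bar{\boldsymbol h}(w_i).
$$

The first expression is realized by a bundle satisfying $Q_L$, so $g(\boldsymbol y)>0$. The second is a limit of representations of bundles that do not satisfy $Q_L$, so $g(\boldsymbol y)\le0$ by continuity. This is a contradiction.

Let $\boldsymbol\Pi$ be the orthogonal projection onto $U^\perp$. For $|w|\ge2$ we have shown that $w\in L$ exactly when $\|\boldsymbol\Pi\boldsymbol h(w)\|^2\ne0$. This quantity is linear in $\boldsymbol h(w)\otimes\boldsymbol h(w)$, which is multiplied by $\boldsymbol\Theta_a\otimes\boldsymbol\Theta_a$ when $a$ is appended. It is therefore the value of a weighted automaton, with an extra initial state for the first letter. Two further states adjust the values of the one-letter words as required. ∎

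### A.3. Proof of Prop. 3.4

Two isolated nodes map homomorphically to every pair. Since $Q$ is not always true, it fails on them, so $f_0\le0$.

Let $L$ consist of the words $w$ with $|w|\ge2$ such that $Q$ holds at the endpoints of the path spelling $w$. By preservation, $Q_L$ implies $Q$.

Conversely, suppose $Q$ holds at $(s,t)$ and $\boldsymbol x_{s,t}=\boldsymbol 0$. By Eq. 3, some walk from $s$ to $t$ spells a word $w$ with $|w|\ge2$ and $\boldsymbol f^T\boldsymbol h(w)>0$. A bundle of sufficiently many copies of $w$, without leaves, has positive score. It maps homomorphically onto one copy, so $w\in L$.

The proof of ($2\Rightarrow3$) used only pairs with $\boldsymbol x_{s,t}=\boldsymbol 0$. Hence $L$ is a support. ∎

## B. Proof of Theorem 4.1

We use the following published result.

**Theorem B.1** (Forster, 2002). *Let a real matrix be indexed by $\alpha,\beta\in\{0,1\}^n$. If its entries are positive when $\sum_i\alpha_i\beta_i$ is odd and negative otherwise, then its rank is at least $2^{n/2}$.*

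Set $k=\lfloor\sqrt{\log N}\rfloor-3$ in Lemma 4.2. Then $k^2+6k<\log N$. Since $\sqrt{\log N}-4\le k\le\sqrt{\log N}$, we also have

$$
\log n\ \ge\ 2k^2-3k\ \ge\ 2\log N-19\sqrt{\log N}+32.\tag{4}
$$

Form a graph from $\mathcal A_\alpha$ and a copy of $\mathcal B_\beta$ with all transitions reversed. Add an edge of type $\#$ from the final state $e_A$ of $\mathcal A_\alpha$ to the final state $e_B$ of $\mathcal B_\beta$. Let $s$ and $t$ be the respective initial states. The graph has at most $N$ nodes.

The walks from $s$ to $t$ spell exactly the words $w\#w'^R$ with $w$ accepted by $\mathcal A_\alpha$ and $w'$ accepted by $\mathcal B_\beta$. So $\mathrm{SG}(s,t)$ holds exactly when $\sum_i\alpha_i\beta_i$ is odd.

Take a correct linear model of width $m$. No edge leads from the second half of the graph to the first, so the system in Eq. 2 with source $s$ is block triangular. It is uniquely solvable, so both diagonal blocks are invertible.

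The equations of the first half depend only on $\alpha$. Thus $\boldsymbol z_{s,e_A}=\boldsymbol\phi(\alpha)$ for some function $\boldsymbol\phi$. In the second half, $\boldsymbol x_{s,e}=\boldsymbol 0$ because $s\ne e_A$. The coefficients there depend only on $\beta$, and the only inhomogeneous term is $\boldsymbol C_{e_A,e_B}\boldsymbol\phi(\alpha)$. Hence there is an $m\times m$ matrix $\boldsymbol K(\beta)$ with

$$
g(\boldsymbol z_{s,t})=\boldsymbol f^T\boldsymbol K(\beta)\boldsymbol\phi(\alpha)+f_0 .
$$

Decrease $f_0$ by half the smallest positive score in this finite family. The resulting score matrix has rank at most $m+1$ and satisfies the hypothesis of Theorem B.1. Therefore $m+1\ge2^{n/2}$ and $\log m\ge n/2-1$. Eq. 4 completes the proof. ∎

### B.1. Proof of Lemma 4.2

**Addresses.** Put $q=2^k$, $P=\{0,\dots,q-1\}^k$ and $R=\{0,\dots,4q-1\}^k$. The squared Euclidean norm takes at most $kq^2$ values on $P$. Choose $\rho$ so that

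$$
D=\{d\in P:\|d\|^2=\rho\}
$$

has at least $q^k/(kq^2)$ elements. Index the bits of $\alpha$ and $\beta$ by $P\times D$. Then $n=|P||D|\ge2^{2k^2-3k}$.

For $d,d'\in D$, the parallelogram law gives $\|d+d'\|^2=4\rho-\|d-d'\|^2$. Hence

$$
\|d+d'\|^2=4\rho\iff d=d'.\tag{5}
$$

**A two-register procedure.** The registers are $u,v\in R$. A *jump of $u$* nondeterministically chooses $(p',d')\in P\times D$ with $p'+d'=u$, sets $u\leftarrow p'+2d'$, and returns the bit $\alpha_{p',d'}$. A *jump of $v$* does the same with $v$ and $\beta$.

Start with $u=v=0$ and a parity bit $\sigma=0$.

1. If $\|v\|^2\ne\rho$, go to line 7.
2. Set $(u,v)\leftarrow(u+v,\ u)$.
3. Jump $u$, obtaining a bit $a$. Abort unless $\|u-v\|^2=4\rho$.
4. Set $(u,v)\leftarrow(v,\ (u+v)/2)$.
5. Jump $v$, obtaining a bit $b$. Abort unless $\|u-v\|^2=4\rho$.
6. Set $(u,v)\leftarrow(u,\ (v-u)/2)$ and $\sigma\leftarrow\sigma\oplus ab$.
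7. Increment the base-$q$ counter with digits $u_1,v_1,\dots,u_k,v_k$. If it does not wrap around to $(0,0)$, go to line 1. Otherwise accept if $\sigma=1$, and abort if $\sigma=0$.

Suppose a round starts at $(u,v)=(p,d)\in P\times P$. If $d\notin D$, only the counter changes.

If $d\in D$, line 2 gives $(p+d,p)$, and the jump gives $(p+d+d',p)$ for some $d'\in D$. By Eq. 5, the test passes exactly when $d'=d$. This choice is available and forces $p'=p$, so $a=\alpha_{p,d}$. Line 4 then gives $(p,p+d)$. By the same argument, line 5 has exactly one surviving choice, which gives $(p,p+2d)$ and $b=\beta_{p,d}$. Line 6 restores $(p,d)$. All these register values lie in $R$.

The counter visits each element of $P\times P$ once. So an accepting execution exists exactly when $\sum_{p,d}\alpha_{p,d}\beta_{p,d}$ is odd.

**Finite control.** Every instruction other than a jump can be performed in one pass over the coordinates. We split it into *digit steps*. In a digit step, the control state $c$ names a coordinate $i$. The triple $(c,u_i,v_i)$ then determines the next control state and the new values of $u_i,v_i$, or causes an abort. Any step that would leave the allowed ranges aborts.

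The control stores the current instruction, the coordinate, a partial sum of squares bounded by $16kq^2$, and the bits $a,b,\sigma$ and carry. It has $O(k^2q^2)$ states and does not depend on $\alpha,\beta$. We give it a start state $c_{\rm start}$ and a separate accepting state $c_{\rm acc}$ with no further steps.

**The automata.** The *main states* of $\mathcal A_\alpha$ are the pairs $(c,u)$, and those of $\mathcal B_\beta$ are the pairs $(c,v)$. In each automaton the initial state is $(c_{\rm start},0)$ and the final state is $(c_{\rm acc},0)$. Write $\langle j\rangle$ for the $(k+2)$-bit code of a digit $j\in\{0,\dots,4q-1\}$.

Suppose $c$ performs a digit step on coordinate $i$.

- For every $u$ and every digit $j$ such that the step does not abort on $(u_i,j)$, give $\mathcal A_\alpha$ a path from $(c,u)$ spelling $\langle u_i\rangle\langle j\rangle$. It has fresh interior states and ends at the resulting control state and register $u$.
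- Give $\mathcal B_\beta$ the corresponding paths from $(c,v)$, spelling $\langle j\rangle\langle v_i\rangle$.

The only word of this length that both can read is $\langle u_i\rangle\langle v_i\rangle$. They can read it exactly when the step does not abort, and they then perform the step correctly.

Suppose $c$ performs a jump of $u$, with next control state $c_a$ when the returned bit is $a$.

- Give $\mathcal A_\alpha$ auxiliary states $[c,a,u]$ for $a\in\{0,1\}$ and $u\in R$. For all $(p,d)\in P\times D$, all $u\in R$ and both values of $a$, add
$$
(c,p+d)\xrightarrow{\ \alpha_{p,d}\oplus a\ }[c,a,p+2d],\qquad [c,a,u]\xrightarrow{\ a\ }(c_a,u).
$$
- For all $v$ and $a$, give $\mathcal B_\beta$ a path from $(c,v)$ to $(c_a,v)$ spelling $0a$, with a fresh middle state.

A common two-letter word must begin with $0$, which forces $a=\alpha_{p,d}$. Its second letter puts both automata into control state $c_a$. Their joint moves are therefore exactly the jumps of $u$. Jumps of $v$ are built symmetrically, using $\beta$.

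In both automata, the number of letters read before the next main state is the same function of $c$. By induction, two runs on a common word reach main states at the same times and with the same control, and together they follow an execution of the procedure. Conversely, every execution yields such a pair of runs. An accepting execution ends with $u=v=0$. So a common accepted word exists exactly when the procedure can accept.

Only transition letters depend on $\alpha,\beta$. No ordered pair of states carries two transitions, because $(p+d,p+2d)$ determines $(p,d)$ and all other paths have their own interior states.

Finally, there are $O(k^2q^2)(4q)^k$ main states and $O(kq)$ further states per main state. The total is $O(k^3\,2^{k^2+5k})$, which is at most $2^{k^2+6k}$ for large $k$. ∎

## C. Proof of Theorem 4.3

**Lemma C.1.** *For a nonempty finite language $L'\subseteq\Sigma^+$, a linear model of width at most $\sum_{w\in L'}|w|$ computes $Q_{L'}$ on all graphs.*

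*Proof.* Use one coordinate for each nonempty prefix of a word of $L'$. Let $\boldsymbol W[:,a]$ be the basis vector of $a$, and let $\boldsymbol\Theta_a$ send the basis vector of $w$ to that of $wa$. A word that is not such a prefix is assigned the zero vector. Let $\boldsymbol f$ be the indicator of $L'$, and let $f_0=0$. Then $\boldsymbol f^T\boldsymbol h(w)$ is 1 on $L'$ and 0 elsewhere, and Eq. 3 gives the claim. ∎

By adding isolated nodes, we may assume that all graphs have node set $[N]=\{1,\dots,N\}$. It suffices to find $L'\subseteq L$ of small total length such that every positive instance has a walk spelling a word of $L'$. If there is no positive instance, width 1 suffices.

For a general chain program, take a grammar in Chomsky normal form with $r$ nonterminals. A smallest derivation tree repeats no fact $X(x,y)$ along a branch. Its height is at most $rN^2$, so its word has length at most $2^{rN^2}$. There are at most $N^22^{|\Sigma|N^2}$ positive instances. Choosing one word for each gives total length $2^{O(N^2)}$.

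For a linearly recursive program, take a grammar with $r$ nonterminals and rules of the forms $X\to aY$, $X\to Ya$ and $X\to a$. A derivation is now a sequence of facts. A shortest one has no repetition, so its word has length at most $rN^2$.

By Lemma 4.4, we only need one word for each positive instance with at most $\delta_N|\Sigma|N^2$ edges, where $\delta_N\to0$. For large $N$ there are at most $N^22^{H(\delta_N)|\Sigma|N^2}$ such instances, where $H$ is the binary entropy. The total length is $2^{o(N^2)}$. ∎

### C.1. Proof of Lemma 4.4

Let $B\subseteq[N]\times[N]$ be a bipartite graph. Call a sequence $(u_1,v_1),\dots,(u_\ell,v_\ell)$ of its edges a *triangular matching* if $(u_i,v_j)\notin B$ whenever $i<j$. This forces the $u_i$ to be distinct, and likewise the $v_i$.

**Lemma C.2.** *If $B$ is a union of at most $N$ triangular matchings, then $|B|=o(N^2)$, uniformly in $B$.*

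We first deduce Lemma 4.4. Use the normal form above, and fix a shortest derivation of the query at $(s,t)$. A step with rule $X\to aY$ passes from a fact $X(u,y)$ to a fact $Y(v,y)$ using the edge $(u,a,v)$.

Fix such a rule, and let $B$ be the set of all pairs $(u,v)$ used with it. For each node $y$, list in order the pairs used with this rule and this $y$. Suppose $(u_i,v_j)\in B$ for two positions $i<j$ in one list. Then $(u_i,a,v_j)$ is an edge of the graph, so the derivation can pass directly from $X(u_i,y)$ to $Y(v_j,y)$. This replaces at least two steps by one, contradicting minimality.

Each list is thus a triangular matching, and Lemma C.2 gives $|B|=o(N^2)$. Rules $X\to Ya$ are treated in the same way, fixing the first node of the fact and reversing the edges. There are constantly many rules, and the terminal rule uses one edge. So the derivation uses $o(N^2)$ distinct edges, and these form the required subgraph. ∎

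*Proof of Lemma C.2.* We use the bipartite form of the regularity lemma (Szemerédi, 1978). For each $\eta\in(0,1)$ there is $K$ such that, for $N\ge K$, the two sides of any $B\subseteq[N]\times[N]$ have partitions $U_1,\dots,U_\kappa$ and $V_1,\dots,V_\kappa$, with $\kappa\le K$, satisfying the following.

- Every part has size $\lfloor N/\kappa\rfloor$ or $\lceil N/\kappa\rceil$.
- All but $\eta\kappa^2$ pairs $(U_i,V_j)$ are *regular*: any subsets of sizes at least $\eta|U_i|$ and $\eta|V_j|$ have edge density within $\eta$ of the density of the pair.

Call a pair *good* if it is regular and has density greater than $\eta$. At most $\eta\kappa^2(2N/\kappa)^2+\eta N^2=5\eta N^2$ edges lie outside good pairs.

Consider one triangular matching. For each $i$, mark its first $\lceil\eta|U_i|\rceil$ edges starting in $U_i$. For each $j$, mark its last $\lceil\eta|V_j|\rceil$ edges ending in $V_j$. If there are fewer such edges, mark them all. At most $2(\eta N+K)$ edges are marked.

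Suppose an unmarked edge of the matching lies in $(U_i,V_j)$. Then at least $\eta|U_i|$ earlier edges start at distinct nodes of $U_i$, and at least $\eta|V_j|$ later edges end at distinct nodes of $V_j$. By triangularity, $B$ has no edge between these two node sets. So the pair is not good.

Summing over the matchings gives

$$
|B|\le5\eta N^2+2N(\eta N+K)=7\eta N^2+2KN .
$$

Since $\eta$ is arbitrary and $K$ depends only on $\eta$, we conclude that $|B|=o(N^2)$. ∎
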